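# Chirality and a Sharp $\nu^{3/5}$ Convergence Rate for Feedback Control of the Navier-Stokes Equations in Annular Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We investigate how fast the distributed feedback law of Strazzullo, Ballarin, Iliescu, and Canuto converges when the tracking error cannot leave the domain. The target $U$ is a smooth steady flow without stagnation points in a planar annular domain whose walls move with $U$. For control parameter $\gamma$ and viscosity $\nu$, the known rate is $\gamma+C_0\nu$. To each streamline, of curvature $\kappa$, we attach the chirality $I=\oint\kappa\,d(1/|U|)$. If neither $I$ nor the derivative of the period vanishes on any streamline, we prove that every solution converges at the rate $\gamma+c\nu^{3/5}$ once its $L^2$ error is below $c\nu$. The exponent is optimal among estimates with a prefactor independent of $\nu$. Under the same hypotheses, $U$ enhances the dissipation of all divergence-free passive vector fields, which is impossible for passive scalars. We also show that such estimates gain no power of $\nu$ if the target is mirror symmetric, or if the classical feedback law is used with a steady Euler target. Our hypotheses hold for the potential flow around a convex obstacle whenever one explicit contour integral is nonzero.

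## 1. Introduction

Feedback laws chosen a priori are an inexpensive way to steer a flow $u$ toward a target $U$. The classical law $f_A$ of Gunzburger and Manservisi [9] damps the error $w=u-U$ with a parameter $\gamma$. The law $f_B$ of Strazzullo, Ballarin, Iliescu, and Canuto [14] also cancels the term $(w\cdot\nabla)U$, and it converges at the rate $\gamma+C_0\nu$ for every viscosity $\nu$. The regime emphasized in [14] is that of weak control, for instance $\gamma=\nu=10^{-4}$, where this guarantee is very slow.

The experiments in [14] use a channel, where the error can leave through the outlet. We ask what happens when it cannot: *can $f_B$ beat the viscous rate if every streamline of the target is closed?*

The theory of enhanced dissipation [5] suggests that it cannot. A passive scalar that is constant on the streamlines of a steady planar flow is not affected by the transport, and the principal eigenvalue remains of order $\nu$ [1]; see also [11]. The enhanced rates known for closed streamlines concern the relaxation toward streamline averages [2, 7]. Similarly, the no-slip estimates for Couette flow in [4] improve the decay only of the nonzero streamwise modes. However, the linearized error equation for $f_B$ is not scalar. It is the equation of a divergence-free passive vector, with a pressure. Kumar and Weber [12] recently obtained lower bounds on mixing for its inviscid version on the torus, and they point out that it is unclear whether the pressure helps or hinders the creation of small scales.

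Our first contribution is a positive answer to the question. The pressure makes streamline averages propagate across the streamlines, at a speed proportional to a geometric quantity that changes sign under reflection. For a nonvanishing steady target in an annular domain, we assume that this quantity and the derivative of the period are nowhere zero. We then prove that $C_0\nu$ can be replaced by $c\nu^{3/5}$, immediately for errors of size $c\nu$ and after a waiting time for all others. With a fixed prefactor, the exponent is sharp. To our knowledge, this is the first enhanced dissipation estimate for a steady planar flow with closed streamlines that holds on the whole energy space, with no streamline average removed.

Our second contribution shows that the effect depends on both the target and the law. With a fixed prefactor, no power of $\nu$ is gained by $f_B$ for mirror symmetric targets, or by $f_A$ for steady Euler targets. Potential flows around convex obstacles give explicit examples of all three cases.

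Several ideas come from elsewhere. We pass from resolvent bounds to decay with Wei's theorem [16], and we argue by contradiction and compactness as in the limiting absorption principle of [17]. The slow waves are analogous to Rossby basin modes [13]. Boundary layer damping of waves, under the condition that an overdetermined eigenvalue problem has no solution, appears for acoustic waves in [6]. Our boundary correctors follow Kato [10].

Section 2 recalls the control laws, and Section 3 states the main theorem. Section 4 analyzes the error equation along the streamlines, and Section 5 proves the theorem. Section 6 compares $f_A$ with $f_B$, and Section 7 lists the questions that remain.

## 2. The feedback control problem

### 2.1. Navier-Stokes equations and control laws

Let $\Omega\subset\mathbb R^2$ be a smooth, bounded, doubly connected domain. We call $U\in C^\infty(\overline\Omega)$ a *circulating target* if it is steady, divergence-free, tangent to $\partial\Omega$, and nowhere zero. Its streamlines are then closed curves that foliate $\overline\Omega$, and two of them are the walls. Throughout, $U$ is a fixed circulating target, $0<\nu\le1$, and $\gamma\ge0$. The constants $c,C>0$ never depend on $\nu$ or $\gamma$. We consider

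$$u_t-\nu\Delta u+(u\cdot\nabla)u+\nabla p=f,\qquad \nabla\cdot u=0,\qquad u|_{\partial\Omega}=U .$$

With $w=u-U$ and $F=-\nu\Delta U+(U\cdot\nabla)U$, the two laws are

$$f_A=F-\gamma w,\qquad f_B=F+(w\cdot\nabla)U-\gamma w .$$

Let $H$ be the space of divergence-free $L^2$ fields tangent to $\partial\Omega$, and let $V=H\cap H^1_0$. We write $P$ for the orthogonal projection onto $H$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and product. The elements of $H$ are the fields $\nabla^\perp\psi=(\partial_2\psi,-\partial_1\psi)$ with $\psi\in H^1$ constant on each wall. Setting $D=U\cdot\nabla$, the error solves

$$w_t+L_\nu w+\gamma w=-P(w\cdot\nabla)w,\qquad L_\nu w=P\big(Dw+\sigma(w\cdot\nabla)U-\nu\Delta w\big). \tag{1}$$

Here $\sigma=1$ for $f_A$, $\sigma=0$ for $f_B$, and $L_\nu$ has domain $H^2\cap V$. For each $w(0)\in H$ there is a unique global weak solution, by the standard two-dimensional theory [15].

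**Theorem 1** ([14, Theorem 2 and Remark 3]). *For the law $f_B$,*
$$\|w(t)\|\le e^{-(\gamma+C_0\nu)t}\|w(0)\|,$$
*where $C_0$ is the inverse of the Poincaré constant.*

For given $\nu$ and $\gamma$, we say that a law has *extra rate* $\mu>0$ *with prefactor* $M$ if

$$\|w(t)\|\le Me^{-(\gamma+\mu)t}\|w(0)\|\qquad(t\ge0)$$

for all $w(0)$ in some neighborhood of $0$ in $H$. The neighborhood may depend on $\nu$ and $\gamma$.

### 2.2. Reduction to a resolvent estimate

On the complexification of $H$, let $R_\nu=\sup_{\lambda\in\mathbb R}\|(i\lambda+L_\nu)^{-1}\|$.

**Lemma 1.**

*(i) If either law has extra rate $\mu$ with prefactor $M$, then $R_\nu\le M/\mu$.*

*(ii) For $f_B$ and $\|w(0)\|\le c\nu$, we have $\|w(t)\|\le2e^{-\gamma t-t/(5R_\nu)}\|w(0)\|$.*

*Proof.* Let $W=e^{\gamma t}w$ and $Z=W-e^{-tL_\nu}w(0)$. Energy estimates and Ladyzhenskaya's inequality give

$$\tfrac12\tfrac{d}{dt}\|W\|^2+\nu\|\nabla W\|^2\le\sigma C\|W\|^2,$$
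$$\tfrac12\tfrac{d}{dt}\|Z\|^2+\nu\|\nabla Z\|^2\le\sigma C\|Z\|^2+C\|W\|\|\nabla W\|\|\nabla Z\|.$$

Hence $\|Z(t)\|\le Ce^{\sigma Ct}\nu^{-1}\|w(0)\|^2$. Scaling the datum to zero in (i), we find $\|e^{-tL_\nu}\|\le Me^{-\mu t}$, and the Laplace transform gives the claim.

For $f_B$, the operator $L_\nu$ is m-accretive. For such operators, Wei's theorem [16] states that $\|e^{-tL_\nu}\|\le e^{\pi/2-t/R_\nu}$. At $t=3R_\nu$ this is less than $1/4$, and $\|Z\|\le\|w(0)\|/4$ if $c$ is small. The nonincreasing function $\|W\|$ is therefore halved in time $3R_\nu$. Iteration gives (ii). ∎

## 3. A sharp convergence rate for chiral targets

Let $2\pi y$ be the area between a streamline and the wall on the right of the flow. Thus $y\in[0,Y]$ labels the streamlines $\Gamma_y$. We orient them by $U$ and denote their signed curvature by $\kappa$. The *period* and the *chirality* are

$$T(y)=\oint_{\Gamma_y}\frac{ds}{|U|},\qquad I(y)=\oint_{\Gamma_y}\kappa\,d\Big(\frac1{|U|}\Big).$$

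Reflecting the flow changes the sign of $I$. Our hypothesis is

$$T'(y)\ne0\quad\text{and}\quad I(y)\ne0\qquad\text{for all }y\in[0,Y]. \tag{2}$$

**Theorem 2.** *Let $U$ be a circulating target satisfying (2), and let $f_B$ be the control law.*

*(i) Every solution satisfies, for $t\ge0$,*
$$\|w(t)\|\le2e^{-\gamma t-c\nu^{3/5}(t-t_0)}\|w(0)\|,\qquad t_0=\frac1{\gamma+C_0\nu}\log^+\frac{\|w(0)\|}{c\nu}.$$
*In particular, $f_B$ has extra rate $c\nu^{3/5}$ with prefactor $2$.*

*(ii) Any extra rate $\mu$ with prefactor $M$ satisfies $\mu\le CM\nu^{3/5}$.*

**Remark 1** (Passive vectors). We prove that

$$c\nu^{-3/5}\le R_\nu\le C\nu^{-3/5}. \tag{3}$$

Theorem 2 follows from (3) and Lemma 1, using Theorem 1 up to time $t_0$. The bound (3) also gives $\|e^{-tL_\nu}\|\le e^{\pi/2-c\nu^{3/5}t}$ for the passive vector equation $w_t+Dw-\nu\Delta w+\nabla p=0$ with no-slip conditions, on all of $H$.

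**Remark 2** (The origin of the exponent). The following heuristic guides the proof. The streamline average of the tangential error behaves like a Rossby wave, whose frequency is of order $1/N$ at wavenumber $N$. Viscosity damps it at the rate $\nu N^2$ in the interior and at the rate $(\nu/N)^{1/2}$ in the wall layers. The sum is smallest for $N\sim\nu^{-1/5}$.

**Remark 3** (The walls). Condition (2) includes the walls. Thus neither wall is a circle, and the prescribed speed is not constant along either of them. Section 6.2 gives examples.

## 4. The error equation along the streamlines

In Sections 4 and 5, we take $\sigma=0$ and assume (2). For $\lambda\in\mathbb R$, we set $K=i\lambda+D$ and study

$$Kw+\nabla p=g,\qquad w\in H,\quad p\in H^1,\quad g\in L^2. \tag{4}$$

For every smooth divergence-free field $X$ and $w=\nabla^\perp\psi$,

$$(X\cdot\nabla)w-(w\cdot\nabla)X=\nabla^\perp(X\cdot\nabla\psi). \tag{5}$$

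Since $D\psi=0$ on the walls, (5) shows that $Dw-(w\cdot\nabla)U\in H$. Therefore

$$\nabla p=(1-P)\big(g-(w\cdot\nabla)U\big),\qquad \|\nabla p\|+\|Kw\|\le C(\|w\|+\|g\|), \tag{6}$$

uniformly in $\lambda$.

### 4.1. Action-angle formulation

We complete $y$ with an angle $x\in\mathbb T=\mathbb R/2\pi\mathbb Z$ such that $D=\omega(y)\partial_x$, where $\omega=2\pi/T$. The area element is $dx\,dy$, and $\omega'\neq0$ by (2). Let $\rho=|\nabla y|=|U|/\omega$, $\tau=U/|U|$, and $n=\nabla y/\rho$. For a smooth function $\beta$,

$$\tau\cdot\nabla=\rho^{-1}\partial_x,\qquad n\cdot\nabla=\rho(\partial_y+\beta\partial_x),\qquad \partial_x\tau=\kappa\rho n,\qquad\partial_xn=-\kappa\rho\tau .$$

Derivatives of vector fields act on their Cartesian components. Writing $w=\theta\tau+\zeta n$ and $g=g^\tau\tau+g^nn$, the divergence constraint and (4) become

$$\partial_y(\rho\zeta)=-\partial_x(\theta/\rho+\beta\rho\zeta), \tag{7}$$
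$$G:=K\theta-g^\tau=\omega\kappa\rho\zeta-\rho^{-1}\partial_xp, \tag{8}$$
$$\partial_yp=-\omega\kappa\theta-\beta\partial_xp+(g^n-K\zeta)/\rho. \tag{9}$$

We write $v_m(y)$ for the $m$-th Fourier coefficient in $x$ of a function $v$, and $\|v\|_y$ for its $L^2(\mathbb T)$ norm at level $y$. A *moment* $\ell(v^1,\dots,v^k)$ is any function of $y$ of the form $\sum_j\int_{\mathbb T}b^jv^j\,dx$, with smooth coefficients $b^j$ independent of $\lambda$ and $\nu$. The coefficients may change between occurrences. Finally, we define the real function

$$a=\omega\big(\rho^{-1}\partial_x\kappa-\kappa\,\partial_x\rho^{-1}\big),\qquad\text{whose mean is}\quad a_0=-\omega^2I/\pi\ne0 .$$

**Lemma 2.** *Solutions of (4) satisfy, for every $m\in\mathbb Z$ and every moment $\ell(\zeta,G)$,*

$$G_m'=(a\theta)_m+\ell(\zeta,G)+\ell(i\lambda\zeta-g^n), \tag{10}$$
$$\ell(\zeta,G)'=\ell(\theta,\zeta,G)+\ell(i\lambda\zeta-g^n). \tag{11}$$

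*Moreover, there is a moment $r=\ell(\zeta,G)$ such that*

$$G_0'=a_0(\theta_0+r)+\lambda\,\ell(w-\theta_0\tau)+\ell(g). \tag{12}$$

*Proof.* We differentiate the right-hand side of (8) in $y$. We substitute (7) and (9), and eliminate the remaining $\partial_xp$ by (8). This gives

$$\partial_yG=-\omega\kappa\,\partial_x(\theta/\rho)+\omega\rho^{-1}\partial_x(\kappa\theta)+\dots=a\theta+\dots$$

The omitted terms are smooth multiples of $\zeta$, $G$, $i\lambda\zeta-g^n$, and their $x$-derivatives. Together with (7), integration by parts in $x$ yields (10) and (11).

For (12), write $a-a_0=-\omega\partial_xb$ with $b_0=0$. Then

$$(a\theta)_0-a_0\theta_0=(b\,\omega\partial_x\theta)_0=\big(b\,[G+g^\tau-i\lambda(\theta-\theta_0)]\big)_0 .$$

We insert this into (10) and collect the moments of $\zeta$ and $G$ in $a_0r$. ∎

### 4.2. Compactness and regularity

For a given integer $m$, we set $\tilde w=w-\theta_me^{imx}\tau$ and $\tilde\theta=\tilde w\cdot\tau$.

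**Lemma 3.** *Consider a sequence of solutions of (4) with $\lambda\to\lambda_*$, $w\rightharpoonup0$, and $\|g\|\to0$.*

*(i) Every moment $\ell(\zeta,G)$ tends to zero uniformly, and $\|\zeta\|\to0$.*

*(ii) If $\lambda_*+k\omega$ has no zero on a closed interval $J$ for any $k\ne m$, then $\tilde w\to0$ in $L^2(\mathbb T\times J)$. If this also holds for $k=m$, then $w\to0$ there.*

*Proof.* By (6), $\partial_xw$ and $G$ are bounded in $L^2$, and $G\rightharpoonup0$. By (7) and (11), $\zeta$ and the moments $\ell(\zeta,G)$ are bounded in $H^1$. Compact embedding gives (i). Thus $i(\lambda+k\omega)\theta_k=G_k+g^\tau_k\to0$ in $L^2$ for each $k$. The bound on $\partial_x\theta$ makes the high modes uniformly small, and (ii) follows. ∎

**Lemma 4.** *Let $w$ solve (4) with $g=0$. Suppose that $|\lambda+k\omega|\ge c_1(1+|k|)$ on an interval $J$ for all $k\ne m$. Then, for $j\ge0$ and a.e. $y\in J$,*

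$$\|\operatorname{div}\tilde w\|_{H^j(\mathbb T)}+\|\operatorname{curl}\tilde w\|_{H^j(\mathbb T)}\le C(j,m,c_1)\|w\|_{H^j(\mathbb T)}.$$

*Proof.* The divergence equals $-\partial_x(\theta_me^{imx}/\rho)$, so only the curl needs an argument. Let $\mathcal X$ denote any first-order differential operator in $x$ alone, with smooth coefficients. We have

$$q:=\rho^{-1}\operatorname{curl}w=-\partial_y\theta+\mathcal Xw,$$

and $\partial_y\zeta=\mathcal Xw$ by (7). With $\partial_\tau=\tau\cdot\nabla$ and $\partial_n=n\cdot\nabla$,

$$\operatorname{curl}Dw-D\operatorname{curl}w=n\cdot(\partial_\tau U\cdot\nabla)w-\tau\cdot(\partial_nU\cdot\nabla)w=(n\cdot\partial_nU)\operatorname{curl}w+\mathcal Xw .$$

Since $\operatorname{div}U=0$, we have $n\cdot\partial_nU=-\partial_\tau|U|=-D\rho/\rho$. The curl of (4) therefore reads $Kq=\mathcal Xw$. Dividing its Fourier coefficients by $i(\lambda+k\omega)$ bounds the modes $k\ne m$ of $q$ in $H^j(\mathbb T)$.

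Now $\rho^{-1}\operatorname{curl}\tilde w=-\partial_y\tilde\theta+\mathcal X\tilde w$. Its modes $k\ne m$ differ from those of $q$ by modes of $\mathcal X(\theta_me^{imx}\tau)$. Its $m$-th mode is $(\mathcal X\tilde w)_m$. Both contributions are bounded by $C\|w\|_y$. ∎

### 4.3. Unique continuation from a wall

**Proposition 5.** *If $(w,p)$ solves (4) with $g=0$ and $p$ is constant on $\Gamma_0$, then $w=0$.*

*Proof.* Here constants may depend on $\lambda$. We normalize $p=0$ on $\Gamma_0$, extend the stream function of $U$ and the coordinates smoothly a little beyond $y=0$, and extend $w$ and $p$ by zero. The extended $w$ is divergence-free, and the equation persists because $D$ is tangential.

Let $y_0\geq0$ be maximal such that $w=0$ for $y<y_0$, and suppose that $y_0<Y$. At most one integer $m$ satisfies $\lambda+m\omega(y_0)=0$. If there is none, we take $m=0$. Lemma 4 applies on a small open interval $J\ni y_0$. Fix $y_1\in J$ with $y_1>y_0$. We claim that, uniformly over positive decreasing weights $\eta$,

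$$\int_{y_0}^{y_1}\eta|\theta_m|^2dy\le C\int_{y_0}^{y_1}\eta\|\tilde w\|_y^2\,dy. \tag{13}$$

Indeed, $G=G_me^{imx}+K\tilde\theta$, so (10) gives

$$|G_m'-a_0\theta_m|\le C(|G_m|+\|\tilde w\|_y),\qquad G_m=i(\lambda+m\omega)\theta_m .$$

If $\lambda=0$, then $m=0$ and $G_0=0$. In this case (13) follows from $a_0\ne0$.

If $\lambda\ne0$, we use that $a_0\theta_m\overline{G_m}$ is purely imaginary, which gives $|G_m|'\le C(|G_m|+\|\tilde w\|_y)$. The function $G_m$ belongs to $H^1(J)$ and vanishes for $y<y_0$. Also, $|\lambda+m\omega|\ge c(y-y_0)$ because $\omega'\ne0$. Gronwall's inequality yields

$$|\theta_m(y)|\le\frac C{y-y_0}\int_{y_0}^y\|\tilde w\|_{y'}\,dy'.$$

As $\eta$ decreases, we can move $\eta^{1/2}$ inside this integral. Hardy's inequality then proves (13).

Next, we use Carleman's inequality [3] in the following form. For smooth real $\phi$ and compactly supported $v\in H^1$,

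$$\int(\Delta\phi)e^\phi|v|^2\le\int e^\phi\big(|\operatorname{div}v|^2+|\operatorname{curl}v|^2\big).$$

For real $v=(v^1,v^2)$, it follows by applying the identity $[\mathcal A^*,\mathcal A]=\Delta\phi/4$, with $\mathcal A=\bar\partial-\frac12\bar\partial\phi$, to $e^{\phi/2}(v^1-iv^2)$.

We take $\phi=se^{-by}$, with $b$ so large that $\Delta e^{-by}>0$. We take $v=\chi(y)\tilde w$, where $\chi=1$ for $y\le y_1$ and $\chi$ vanishes near and beyond the right end of $J$. By Lemma 4, $v$ has divergence and curl in $L^2$, so $v\in H^1$. Lemma 4 and (13) give

$$s\int_{y_0}^{y_1}e^\phi\|\tilde w\|_y^2\,dy\le C\int_{y_0}^{y_1}e^\phi\|\tilde w\|_y^2\,dy+Ce^{\phi(y_1)}\|w\|^2 .$$

Letting $s\to\infty$, we get $\tilde w=0$ for $y<y_1$. By (13), $w=0$ there too, which contradicts the choice of $y_0$. ∎

## 5. Proof of the convergence rate

We now prove (3). Throughout this section, $h=\nu^{1/5}$.

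### 5.1. The upper bound on the resolvent

Suppose that the bound fails. Then there are sequences $\nu$, $\lambda$, and $w\in H^2\cap V$ such that $\|w\|=1$ and $g^\circ=(i\lambda+L_\nu)w$ has norm $o(h^3)$. The energy inequality $\nu\|\nabla w\|^2\le\|g^\circ\|$ gives

$$\|\nabla w\|=o(h^{-1}), \tag{14}$$

and $h\to0$ by Poincaré's inequality. Equation (4) holds with $g=g^\circ+\nu\Delta w$ and $p$ of mean zero. For functions, the symbol $o(\cdot)$ refers to the $L^2$ norm.

**Step 1: $\|g\|=o(h)$.** We test the equation with $-P\Delta w$. By (5), $PDw=Dw-\nabla\pi$ with $\nabla\pi=(1-P)(w\cdot\nabla)U$. Since $Dw\in H_0^1$, integration by parts gives $|\operatorname{Re}(Dw,\Delta w)|\le C\|\nabla w\|^2$.

Since $\Delta w=-\nabla^\perp\operatorname{curl}w$, the product $(\nabla\pi,\Delta w)$ is a boundary integral. The trace inequality $\|v\|^2_{L^2(\partial\Omega)}\le C\|v\|\|v\|_{H^1}$ and the boundedness of $P$ on $H^1$ give

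$$|(\nabla\pi,\Delta w)|\le\|\nabla\pi\|_{L^2(\partial\Omega)}\|\operatorname{curl}w\|_{L^2(\partial\Omega)}\le C\|\nabla w\|\|w\|_{H^2}^{1/2}.$$

By Stokes regularity,

$$\nu\|w\|_{H^2}^2\le C\big(\|g^\circ\|\|w\|_{H^2}+\|\nabla w\|^2+\|\nabla w\|\|w\|_{H^2}^{1/2}\big).$$

Hence

$$\nu\|w\|_{H^2}\le C\big(\|g^\circ\|+\nu^{1/2}\|\nabla w\|+\nu^{1/3}\|\nabla w\|^{2/3}\big)=o(h).$$

In particular, $\|g\|\|\nabla w\|\to0$.

**Step 2: $\lambda$ is bounded.** The coordinate field $X=\partial_y$ is divergence-free, and $\partial_y\psi=0$ on the walls because $w\in V$. By (5) and (6), $(\nabla p,\partial_yw)=(\nabla p,(w\cdot\nabla)X)=O(1)$. Thus $(Kw,\partial_yw)=O(1)$. Integrating by parts and using $\omega\partial_xw=Kw-i\lambda w$, we find

$$2i\operatorname{Im}(Kw,\partial_yw)=-(\omega'\partial_xw,w)=i\lambda\int\frac{\omega'}{\omega}|w|^2+O(1).$$

Since $\omega'$ does not vanish, $\lambda$ is bounded. We may assume that $\lambda\to\lambda_*$, that $w\rightharpoonup w_*$ in $H$, and that $p\rightharpoonup p_*$ in $H^1$.

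**Step 3: $w_*=0$.** Fix $m\ne0$. By (8), $|p_m(y)|\le C_m(\|w\|_y+\|g\|_y)$. Moreover, $\|w\|_y\le Cy^{1/2}\|\nabla w\|$ and $|p_m(y)-p_m(0)|\le Cy^{1/2}$. Averaging over $0<y<h^2$, we obtain

$$|p_m(0)|\le C_m\big(h+h\|\nabla w\|+h^{-1}\|g\|\big)\to0 .$$

Thus $p_*$ is constant on $\Gamma_0$, and $w_*=0$ by Proposition 5. Lemma 3 now applies.

**Step 4: $\lambda_*=0$.** Suppose that $\lambda_*\ne0$. We show that $w\to0$ in $L^2$ near every level $y_0$, which contradicts $\|w\|=1$. By Lemma 3, we only need to consider the case $\lambda_*+m\omega(y_0)=0$, where necessarily $m\ne0$.

Set $\Lambda=\lambda+m\omega$. On a small interval $J$ around $y_0$, Lemma 3 and (10) give

$$(i\Lambda\theta_m-g^\tau_m)'=a_0\theta_m+o(1).$$

Let $\chi\ge0$ be a cutoff on $[0,Y]$, supported in $J$ and equal to $1$ near $y_0$. We multiply by $\chi\overline{\theta_m}$, integrate, and take imaginary parts. There are no boundary terms, since $\theta_m\in H^1_0(0,Y)$. The contribution of $g$ tends to zero by Step 1, and therefore

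$$\int(m\omega'\chi-\Lambda\chi')|\theta_m|^2dy\to0 .$$

By Lemma 3, $\theta_m\to0$ on the support of $\chi'$. Hence $\theta_m\to0$ near $y_0$, and so does $w$.

**Step 5: the slow waves.** Since $\lambda_*=0$, Lemma 3 gives $w-\theta_0\tau\to0$ in $L^2$ and $r\to0$ uniformly. Thus $\|\theta_0\|\ge c$. We test (12) with $\overline{\theta_0}$ and use $G_0=i\lambda\theta_0-g^\tau_0$ to get

$$c\le\Big|\int a_0|\theta_0|^2dy\Big|\le C(|\lambda|+\|g\|)\|\nabla w\|+o(1).$$

By (14), it follows that eventually $|\lambda|\ge h$. Equations (12) and (11) now become

$$G_0'=a_0(\theta_0+r)+o(|\lambda|),\qquad r'=b(y)\theta_0+o(1), \tag{15}$$

with a fixed smooth function $b$.

We isolate the main viscous term by setting $S=\nu(\rho^2\tau\cdot\partial_yw)_0$, which is $o(h^4)$ by (14). The coefficient of $\partial_y^2$ in $\Delta$ is $\rho^2$, and the other second derivatives can be integrated by parts in $x$. Hence $\nu(\tau\cdot\Delta w)_0=S'+\nu\,\ell(\nabla w)$, and $g^\tau_0=S'+o(h^3)$. We define

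$$\xi=\frac{G_0}{i\lambda}+r+\frac{a_0S}{\lambda^2}=\theta_0+r-\frac{S'}{i\lambda}+o(h^2). \tag{16}$$

The first expression and Step 1 show that $\xi=\theta_0+o(1)$. Differentiating it and using (15), we obtain

$$i\lambda\xi'=a_0\Big(\theta_0+r-\frac{S'}{i\lambda}\Big)+i\lambda r'+o(|\lambda|),$$

that is,

$$\xi'=\Big(\frac{a_0}{i\lambda}+b\Big)\xi+\epsilon,\qquad\|\epsilon\|\to0. \tag{17}$$

The large coefficient is purely imaginary, so $\big||\xi|'\big|\le C|\xi|+|\epsilon|$. Thus $\xi$ is uniformly bounded, and $\max|\xi|\le C|\xi(0)|+o(1)$. By (17), the oscillation of $\xi$ on $(0,h^2)$ is at most $Ch^2/|\lambda|+o(1)$, which tends to zero.

It remains to use the no-slip condition. Let $\chi_h=h^{-2}\chi(y/h^2)$, where $\chi\in C_c^\infty(0,1)$ has integral one. Then $\|\chi_h\|\le Ch^{-1}$ and $\|\chi_h'\|\le Ch^{-3}$. By (16) and $\theta_0(0)=0$,

$$\Big|\int\xi\chi_h\,dy\Big|\le Ch\|\nabla w\|+C\max|r|+\frac{C\|S\|}{|\lambda|h^3}+o(h)\to0 .$$

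Therefore $\xi(0)\to0$, and $\xi\to0$ uniformly. This contradicts $\|\theta_0\|\ge c$ and proves that $R_\nu\le Ch^{-3}$. ∎

### 5.2. The lower bound on the resolvent

A fixed test field shows that $R_\nu\ge c$, so we may assume that $h$ is small. We construct an inviscid eigenfunction with frequency of order $h$ and correct it at the walls.

Let $L_0=PD$, with domain $\{w\in H:Dw\in L^2\}$. This operator is skew-symmetric. By (5), it is a bounded perturbation of the generator of the group that composes stream functions with the flow of $U$. It is therefore skew-adjoint.

**Step 1: many slow eigenvalues.** Fix a nonzero $\chi\in C_c^\infty(0,Y)$. For small $\lambda>0$, let $d=i\lambda/a_0$ and $E=\exp\int_0^yd^{-1}$, so that $|E|=1$. We set

$$\psi=\rho^{-1}d\,(\chi+\lambda b)E,\qquad p=(-\omega\kappa d\chi+\lambda^2\hat p)E,$$

with $b,\hat p\in C_c^\infty(\Omega)$ to be chosen. The components of $w=\nabla^\perp\psi$ are

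$$\theta=\big(\chi+\lambda(b+b^*)+O(\lambda^2)\big)E,\qquad \zeta=\big(-\rho^{-1}(\partial_x\rho^{-1})d\chi+O(\lambda^2)\big)E .$$

Here $b^*\in C_c^\infty(\Omega)$ is independent of $b$ and $\lambda$, and the remainders can be differentiated in $x$. By (8) and (9), $g=Kw+\nabla p$ has components

$$g^\tau=\lambda\big[\omega\partial_x(b+b^*)+i\chi(1-a/a_0)\big]E+O(\lambda^2),\qquad g^n=\lambda\big[b^{**}-i\rho a_0\hat p\big]E+O(\lambda^2),$$

where $b^{**}\in C_c^\infty(\Omega)$ is independent of $\hat p$ and $\lambda$. Since $1-a/a_0$ has mean zero in $x$, we can choose $b$ to cancel the first bracket. We then choose $\hat p$ to cancel the second. Thus

$$\|(i\lambda+L_0)w\|\le C\lambda^2\|w\|.$$

By Lemma 3 and Weyl's criterion, $-i\lambda$ is not in the essential spectrum of $L_0$ for $0<\lambda<\min\omega$. Hence, for every small $\lambda>0$, there is an eigenvalue within $C\lambda^2$ of $-i\lambda$. We obtain an orthonormal family $\mathcal F$ of at least $c/h$ solutions of (4) with $g=0$ and $\lambda\in[h,2h]$.

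**Step 2: bounds on the eigenfunctions.** For $w\in\mathcal F$, Lemma 4 applies on $[0,Y]$ with $m=0$, uniformly in $h$. We claim that, for every $j\ge0$,

$$\|\partial_x^j\tilde w\|_{H^1}\le C_j,\qquad\max|\theta_0|\le C,\qquad\|\partial_x^jw\|_{H^1}\le C_j/h. \tag{18}$$

The first bound follows by induction on $j$. We apply the estimate $\|v\|_{H^1}\le C(\|v\|+\|\operatorname{div}v\|+\|\operatorname{curl}v\|)$ for tangent fields to $v=(\partial_x^j\tilde\theta)\tau+(\partial_x^j\zeta)n$. Its divergence and curl are controlled by Lemma 4, up to commutators bounded by $C\sum_{k<j}\|\partial_x^k\tilde w\|_{H^1}$.

Next, $r$ is bounded in $H^1$ by (11). By (12), the function $\xi=\theta_0+r$ satisfies $\xi'=a_0\xi/(i\lambda)+O(1)$ in $L^2$. Thus $|\xi|$ is bounded in $H^1$ and $\|\xi'\|\le C/h$. This gives the other two bounds.

**Step 3: an eigenfunction with almost constant slip.** For $m\ne0$, (18) gives $\|\theta_m\|_{H^1}\le Cm^{-4}$. Hence, for $0<\delta\le Y$,

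$$|\theta_m(0)|^2\le2\Big|\frac1\delta\int_0^\delta\theta_m\,dy\Big|^2+C\delta m^{-8}.$$

By Bessel's inequality, the sum over $\mathcal F$ of the first term on the right is at most $C/\delta$. The average of $|\theta_m(0)|^2$ over $\mathcal F$ is therefore at most $C(h/\delta+\delta m^{-8})$.

If $h^{1/2}m^4\le Y$, we take $\delta=h^{1/2}m^4$ and obtain the bound $Ch^{1/2}m^{-4}$. Otherwise, the same bound follows from $|\theta_m(0)|^2\le Cm^{-8}$. We multiply by $m^2$, sum over $m\neq0$, and repeat the argument at $y=Y$. It follows that some $w\in\mathcal F$ satisfies

$$\|\tilde\theta(\cdot,0)\|_{H^1(\mathbb T)}+\|\tilde\theta(\cdot,Y)\|_{H^1(\mathbb T)}\le Ch^{1/4}. \tag{19}$$

We fix this $w$ and its frequency $\lambda$.

**Step 4: two boundary layers.** We describe the correction at $y=0$; the other wall is treated identically. Normalize $\psi=0$ on $\Gamma_0$, and split $\psi=\psi^1+\psi^2$ with $\psi^1=\theta_0(0)y/\rho$. Let $\chi$ now be a cutoff supported in $[0,1)$ and equal to $1$ near $0$. We set

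$$v^k=\nabla^\perp\big(\chi(y/\delta_k)\psi^k\big),\qquad\delta_1=h^2,\quad\delta_2=h^{5/2}.$$

For $\varphi\in V$, we will use the inequality $\|\varphi\|_{L^2(y<\delta)}\le C\delta\|\nabla\varphi\|$.

With $\eta=\theta_0(0)y\chi(y/\delta_1)$, the first corrector is $v^1=\eta'\tau+\eta\nabla^\perp\rho^{-1}$. Thus $\|v^1\|\le Ch$ and $\|\nabla v^1\|\le C/h$. Moreover,

$$Dv^1=\omega\kappa\rho\eta'n+O(|\eta|)=\nabla(\omega\kappa\eta)+O(|\eta|).$$

Up to a gradient, $Kv^1$ is supported in $y<h^2$ and bounded pointwise by $Ch$. Hence $|(Kv^1,\varphi)|\le Ch^4\|\nabla\varphi\|$.

The field $\nabla^\perp\psi^2$ has trace $\tilde\theta\tau$ on $\Gamma_0$. By (18) and (19), for $j=0,1$,

$$\|\partial_x^j\nabla^\perp\psi^2\|_{L^2(y<\delta_2)}\le C(\delta_2^{1/2}h^{1/4}+\delta_2/h)\le Ch^{3/2}.$$

Since $\partial_x^j\psi^2$ vanishes on $\Gamma_0$, its norm in the same layer is at most $C\delta_2h^{3/2}$. Therefore $\|v^2\|+\|Kv^2\|\le Ch^{3/2}$ and $\|\nabla v^2\|\le C/h$. Again we obtain $|(Kv^2,\varphi)|\le Ch^4\|\nabla\varphi\|$.

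Subtracting the correctors at both walls from $w$ gives $w^\flat\in V$ with $\|w^\flat\|\ge1/2$ and $\|\nabla w^\flat\|\le C/h$. Since $\nu=h^5$,

$$|(Kw^\flat,\varphi)+\nu(\nabla w^\flat,\nabla\varphi)|\le Ch^4\|\nabla\varphi\|\qquad\text{for all }\varphi\in V .$$

We choose $\varphi=(-i\lambda+L_\nu^*)^{-1}w^\flat$. The left-hand side is then $\|w^\flat\|^2$, while $\nu\|\nabla\varphi\|^2\le\|w^\flat\|\|\varphi\|\le R_\nu\|w^\flat\|^2$. Thus $1\le Ch^8R_\nu/\nu=Ch^3R_\nu$. This completes the proof of (3) and of Theorem 2. ∎

## 6. Comparison of $f_A$ and $f_B$

### 6.1. Two cases with no gain in the exponent

**Theorem 3.** *Let $U$ be a circulating target, not necessarily satisfying (2). Assume one of the following:*

*(i) the law is $f_B$, and $\Omega$ and the stream function of $U$ are invariant under a reflection;*

*(ii) the law is $f_A$, and $U$ is a steady solution of the Euler equations.*

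*Then, for each $\varepsilon>0$, any extra rate $\mu$ with prefactor $M$ satisfies $\mu\le C_\varepsilon M\nu^{1-\varepsilon}$.*

*Proof.* We fix an integer $k\ge1$ and a nonzero $\chi\in C_c^\infty(0,Y)$. For large $N$, we take

$$\eta=\chi(y)e^{iNy},\qquad\psi=\sum_{j=0}^kb^j(x,y)\,\eta^{(k-j)}(y),\qquad w=\nabla^\perp\psi .$$

We will choose smooth functions $b^j$, independent of $N$ and with $b^0>0$, such that $v=Dw+\sigma(w\cdot\nabla)U$ satisfies

$$|\operatorname{curl}v|\le C(|\eta|+|\eta'|). \tag{20}$$

In case (i), the axis of reflection crosses the streamlines orthogonally. We put $x=0$ on a segment of the axis joining the walls. The reflection is then $x\mapsto-x$, and $\rho$ is even. The computation in Lemma 4 gives

$$\operatorname{curl}D\nabla^\perp(b\eta)=-\omega\rho\,\partial_x(\rho b)\,\eta''+(\mathcal M_1b)\eta'+(\mathcal M_0b)\eta,$$

with differential operators $\mathcal M_0,\mathcal M_1$. These map even functions to odd ones, because the reflection reverses $U$. Starting from $b^{-1}=0$ and $b^0=1/\rho$, we solve

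$$\omega\rho\,\partial_x(\rho b^j)=\mathcal M_1b^{j-1}+\mathcal M_0b^{j-2},\qquad1\le j\le k.$$

Each right-hand side is odd, so there is an even periodic solution. All derivatives of $\eta$ of order at least two cancel, which gives (20).

In case (ii), $\operatorname{curl}U=\varpi(y)$ for a smooth function $\varpi$, and $\operatorname{curl}v=-D(\Delta+\varpi'/\omega)\psi$. With new operators $\mathcal M_0,\mathcal M_1$, we write

$$(\Delta+\varpi'/\omega)(b\eta)=\rho^2b\,\eta''+(\mathcal M_1b)\eta'+(\mathcal M_0b)\eta .$$

We choose $b^0=\rho^{-2}$ and $\rho^2b^j=-\mathcal M_1b^{j-1}-\mathcal M_0b^{j-2}$. Then $(\Delta+\varpi'/\omega)\psi$ equals $\eta^{(k+2)}$ plus smooth multiples of $\eta$ and $\eta'$. Since $D$ annihilates functions of $y$, (20) follows.

For compactly supported $v$, we have $\|Pv\|\le C\|\operatorname{curl}v\|$. To see this, test with $\nabla^\perp\varphi$, where $\varphi$ has mean zero, and apply Poincaré's inequality. Since $\|w\|\ge cN^{k+1}$ and $\|\Delta w\|\le CN^{k+3}$, (20) yields

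$$\|L_\nu w\|\le C_k(N^{-k}+\nu N^2)\|w\|.$$

Taking $N$ to be a large fixed multiple of $\nu^{-1/(k+2)}$, we obtain $R_\nu\ge c_k\nu^{-k/(k+2)}$. We conclude by Lemma 1(i), since $k$ is arbitrary. ∎

### 6.2. Potential flow around a convex obstacle

Let $\Omega$ lie between a convex obstacle and an outer wall. Let $\Phi$ map an annulus $1<|z|<\varrho_1$ conformally onto $\Omega$, sending $|z|=1$ to the obstacle. We take $U=\nabla\arg\Phi^{-1}$, the potential flow with circulation $2\pi$. This circulating target solves the steady Euler, Stokes, and Navier-Stokes equations. In particular, $F$ is a gradient, and only the feedback terms act on the velocity.

**Theorem 4.** *For this target, let $Q=1+z\Phi''/\Phi'$.*

*(i) On every streamline, $T'\ne0$ and*
$$I=-\frac12\operatorname{Im}\int_0^{2\pi}Q(e^{i\vartheta})^2\,d\vartheta .$$
*If this number is nonzero, then Theorem 2 applies to $f_B$, while Theorem 3 applies to $f_A$.*

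*(ii) If the obstacle has positive curvature, then $I\ne0$ can be achieved by an arbitrarily small smooth perturbation of $\Omega$.*

*Proof.* The streamlines are the images of the circles $z=\varrho e^{i\vartheta}$. Along them,

$$\frac1{|U|}=\frac{ds}{d\vartheta}=|z\Phi'|,\qquad\kappa=\frac{\operatorname{Re}Q}{|z\Phi'|},\qquad\partial_\vartheta\log|z\Phi'|=-\operatorname{Im}Q .$$

Thus $I=-\int\operatorname{Re}Q\operatorname{Im}Q\,d\vartheta=-\frac12\operatorname{Im}\int Q^2d\vartheta$, which is independent of $\varrho$ by Cauchy's theorem.

The period $T=\int|z\Phi'|^2d\vartheta$ is a convex function of $\log\varrho$, by Parseval's identity for the Laurent series. Its derivative with respect to $\log\varrho$ is $2\int|z\Phi'|^2\operatorname{Re}Q\,d\vartheta$. This is positive at $\varrho=1$ because the obstacle is convex, and hence it is positive for all $\varrho$. This proves (i).

For (ii), let $v=z^k+z^{-k}-c_k/(z\Phi')$, where $c_k$ is the coefficient of $z^{-1}$ in $(z^k+z^{-k})\Phi'$. The numbers $c_k$ are bounded, and $\Phi'v$ has a single-valued primitive. For small complex $s$, the relation $\Phi_s'=\Phi'(1+sv)$ defines a nearby conformal map whose obstacle still has positive curvature. The corresponding function is $Q_s=Q+szv'/(1+sv)$. On $|z|=1$, the coefficient of $s^2$ in $\int Q_s^2\,d\vartheta$ is

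$$\int\big((zv')^2-2Qzvv'\big)d\vartheta=-4\pi k^2+O(k).$$

For a fixed large $k$, the function $s\mapsto\int Q_s^2\,d\vartheta$ is therefore holomorphic and nonconstant. It takes nonreal values at points arbitrarily close to $s=0$. ∎

**Example.** On $1\le|z|\le2$, let $\Phi'=\exp\big(s(z^2+e^{i\alpha}z^{-2})\big)$, with $\alpha\in\mathbb R$ and $s>0$ small. This function is even, so it has a single-valued primitive, which we take close to the identity. The resulting map is injective and its obstacle is convex. We find

$$Q=1+2s(z^2-e^{i\alpha}z^{-2}),\qquad I=8\pi s^2\sin\alpha .$$

If $\sin\alpha=0$, the Laurent coefficients are real and the flow is mirror symmetric. Theorems 1–4 therefore cover every value of $\alpha$, as summarized in Table 1.

*Table 1. Best extra rate with prefactor $2$ as $\nu\to0$. Here $\varepsilon>0$ is arbitrary, and the constants depend on $s$ and $\alpha$.*

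| Law | $\sin\alpha=0$ | $\sin\alpha\ne0$ |
|---|---|---|
| $f_A$ | at most $C_\varepsilon\nu^{1-\varepsilon}$ | at most $C_\varepsilon\nu^{1-\varepsilon}$ |
| $f_B$ | between $C_0\nu$ and $C_\varepsilon\nu^{1-\varepsilon}$ | between $c\nu^{3/5}$ and $C\nu^{3/5}$ |

## 7. Conclusions

We showed that the law $f_B$ can converge much faster than its energy estimate predicts, even when all streamlines of the target are closed. For circulating targets satisfying (2), the best extra rate with prefactor $2$ is of order $\nu^{3/5}$. The gain in the exponent disappears for mirror symmetric targets. For potential targets, it also disappears if the term $(w\cdot\nabla)U$ is removed from the law. Thus, a term introduced to simplify the energy balance can change the order of the convergence rate under weak control.

Several cases are not covered. Theorem 2 excludes walls at rest, stagnation points, and zeros of $I$, and the exponent may differ in those settings. For errors larger than $c\nu$, the improved rate is proved only after the waiting time $t_0$, and we do not know whether this threshold is optimal. Finally, our analysis concerns the continuous problem. It remains to be seen whether finite element, filtered, and reduced order approximations preserve the slow waves that determine the rate.
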